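\documentclass[11pt]{article}
\usepackage[scale=.7]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{Sparse Stable Matrices from Powers of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Belabbas states that a zero pattern contains a stable (Hurwitz)
matrix if the vertices of its graph can be ordered so that every initial
segment is exactly covered by disjoint cycles. The known proof picks a generic
matrix in the pattern and rescales it by the Fisher--Fuller theorem. We remove
both steps. Given such an ordering, we write down a matrix in the pattern whose
free entries are signed powers of two, and check directly that its
characteristic polynomial changes sign $n$ times on the negative real axis,
where $n$ is the number of vertices. The proof uses only the expansion of a
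determinant, the uniqueness of digits and the intermediate value theorem.
\end{abstract}

\begin{small}
\noindent\emph{Keywords}: Structural stability; Zero patterns; Hurwitz matrices;
Hamiltonian decompositions
\end{small}

\section{Introduction}

When the agents of a linear system may interact only along the edges of a
network, the system matrix has prescribed zeros, and one would like to know
whether the remaining entries can be chosen to make it stable.
Belabbas~\cite{Bel13} gave a necessary condition and a sufficient condition for
this, both in terms of disjoint cycles in the network. They underlie later work
on random topologies~\cite{BK20,Bel26}. Neither condition characterizes
stability, and recognizing the sufficient one is NP-complete;
see~\cite{PRP26}.

The necessary condition is read off the characteristic polynomial. The
substantial statement is the sufficient one, which~\cite{BK20,Bel26,PRP26} quote
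from~\cite{Bel13}. The shortest proof known to us is the original one, reduced
to its two essential steps. First, the cycles show that each leading principal
minor is a non-zero polynomial in the free entries, so that a generic matrix has
all these minors non-zero. Second, the rows of such a matrix can be rescaled to
make it stable. This is the theorem of Fisher and Fuller~\cite{FF58} (see also
Ballantine~\cite{Bal70}), which~\cite{Bel13} takes from~\cite{YADF09}, and it
requires a perturbation argument of its own. Typically one inducts on the size
of the matrix, multiplies the last row by a sufficiently small number, follows
all but one of the eigenvalues by continuity, and controls the remaining one
with the determinant. Nested principal minors play the same role for sign
patterns~\cite{JMOD97}.

Here a single assignment of numbers does the work of both steps. We choose the
entries, together with $n+1$ points on the negative axis, so that at each point
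the terms of the characteristic polynomial are distinct powers of two, up to
sign. A sum of this kind has the sign of its largest term, and the hypothesis on
the graph says which term that is. There is no generic choice, no small
parameter, no induction and no perturbation of eigenvalues, and the outcome is a
formula for a stable matrix.

Several ideas in the proof are borrowed. Placing the rows on separate scales and
selecting their signs is the idea of Fisher and Fuller, whose theorem also
yields real and simple eigenvalues. Recording a monomial in the digits of an
exponent is Kronecker's substitution. Entries $2^{w}$ are used to isolate a
lightest matching in a determinant by Mulmuley, Vazirani and
Vazirani~\cite{MVV87}, and locating real roots between regions where one
monomial dominates is the one-variable case of Viro's
patchworking~\cite{Viro01}. What we have not seen elsewhere is their combination
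into a direct construction from the graph.

Section~\ref{sec:prelim} fixes the notation and states the two conditions and
the formula. Section~\ref{sec:proofs} proves them. In
Section~\ref{sec:counts}, we recover the bounds of~\cite{Bel13} on the number of
zeros.

\section{Preliminaries and statement of results}\label{sec:prelim}

Let $G$ be a directed graph with vertex set $\{1,\ldots,n\}$ and edge set $E$,
self-loops allowed. Its \emph{sparse matrix space} $\Sigma_G$ consists of the
real $n\times n$ matrices $A=(a_{ij})$ with $a_{ij}=0$ whenever
$(i,j)\notin E$. A matrix is \emph{stable} when all its eigenvalues have
negative real part, and $\Sigma_G$ is \emph{stable} when it contains such a
matrix. Renumbering the vertices conjugates $\Sigma_G$ by a permutation matrix,
and so has no effect on stability.

\subsection{Graphs and cycle families}

Cycles are directed and do not repeat vertices. A self-loop is a cycle of length
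one.

\begin{Definition}
A \emph{cycle family} $H$ is a set, possibly empty, of vertex-disjoint cycles of
$G$. We write $c(H)$ for its number of cycles and $|H|$ for its number of
vertices. A subgraph of $G$ is \emph{Hamiltonian} if it contains a cycle family
passing through all of its vertices.
\end{Definition}

Such a family is called a Hamiltonian decomposition of the subgraph
in~\cite{Bel13}. Each vertex of a cycle family $H$ is the origin of exactly one
edge of $H$. In particular, $H$ is determined by its edges.

\subsection{Conditions for stability}

\begin{Theorem}[Necessary condition~\cite{Bel13}]\label{th:nec}
If $\Sigma_G$ is stable, then $G$ has a Hamiltonian subgraph on $k$ vertices for
each $k=1,\ldots,n$.
\end{Theorem}

\begin{Theorem}[Sufficient condition~\cite{Bel13}]\label{th:suff}
If $G$ has Hamiltonian subgraphs $G_1\subset G_2\subset\cdots\subset G_n=G$,
where $G_k$ has $k$ vertices, then $\Sigma_G$ is stable.
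\end{Theorem}

As in the restatements~\cite{Bel26,PRP26}, the last graph $G$ is among those
required to be Hamiltonian, which Theorem~\ref{th:nec} shows to be unavoidable.
No relation is assumed between the cycles used for different $k$.

After renumbering, $G_k$ has vertex set $\{1,\ldots,k\}$, so
Theorem~\ref{th:suff} is contained in the next statement. Put $N=n+1$ and
\[
w(i,j)=N^{(i-1)N+j}\quad\text{for }(i,j)\in E,
\qquad
s_k=-2^{-N^{kN}}\quad\text{for }k=0,\ldots,n.
\]
Then $s_0<s_1<\cdots<s_n<0$. The \emph{weight} $w(H)$ of a cycle family is the
sum of $w(i,j)$ over its edges.

\begin{Theorem}[A formula for a stable matrix]\label{th:formula}
Assume that for each $k=1,\ldots,n$ some cycle family of $G$ has vertex set
$\{1,\ldots,k\}$, and let $H_k$ be such a family of least weight. Let $H_0$ be
the empty family. Then the matrix $A\in\Sigma_G$ given by
\begin{equation}\label{eq:A}
a_{ij}=(-1)^{c(H_i)-c(H_{i-1})}\;2^{-w(i,j)},\qquad (i,j)\in E,
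\end{equation}
has an eigenvalue in each of the $n$ intervals $(s_{k-1},s_k)$, and is therefore
stable.
\end{Theorem}

The choice of numbers is easy to remember. For the complete graph, form the list
\[
s_0,\quad a_{11},\ldots,a_{1n},\quad s_1,\quad a_{21},\ldots,a_{2n},\quad s_2,
\quad\ldots,\quad a_{n1},\ldots,a_{nn},\quad s_n .
\]
The first item has modulus $1/2$, and each further modulus is the $N$th power of
the one before. For any other graph, erase the entries that are not free. These
moduli are far too small for numerical use; their purpose is to make the proof
short.

As an example, let $n=3$ and $x_r=2^{-4^r}$, and take the edges $(1,1)$,
$(1,2)$, $(2,1)$, $(2,3)$, $(3,1)$. The families $H_1,H_2,H_3$ are the single
cycles $(1)$, $(12)$, $(123)$, so that
\[
A=\begin{bmatrix}-x_1&-x_2&0\\ x_5&0&x_7\\ x_9&0&0\end{bmatrix},
\qquad
\det(sI-A)=s^3+x_1s^2+x_2x_5\,s+x_2x_7x_9 .
\]
At $s=-x_0,-x_4,-x_8,-x_{12}$, the four terms take turns dominating, from left
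to right, and the signs are $-,+,-,+$.

\section{Cycle families and stability}\label{sec:proofs}

Both conditions come from one classical identity (see~\cite{Har62}). For
$A\in\Sigma_G$,
\begin{equation}\label{eq:char}
\chi(s):=\det(sI-A)=\sum_{H}(-1)^{c(H)}\,s^{\,n-|H|}\prod_{(i,j)\in H}a_{ij},
\end{equation}
where $H$ ranges over the cycle families of $G$ and the product over the edges
of $H$. Indeed, a term of the expanded determinant takes $s$ from the rows
outside some set $J$, and entries of $-A$ along a permutation of $J$. It
vanishes unless the cycles of that permutation form a cycle family $H$ of $G$,
and then it carries the sign $(-1)^{|J|}(-1)^{|J|-c(H)}=(-1)^{c(H)}$.

\begin{proof}[Proof of Theorem~\ref{th:nec}]
We follow~\cite{Bel13}. If $A$ is stable, $\chi$ is a product of real linear and
quadratic factors with positive coefficients. Thus its coefficient of $s^{n-k}$
is positive, and~\eqref{eq:char} has a term with $|H|=k$.
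\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:suff} and~\ref{th:formula}]
Fix $k\in\{0,\ldots,n\}$ and write $u=N^{kN}$, so that $s_k=-2^{-u}$. At
$s=s_k$, the term of $H$ in~\eqref{eq:char} equals $\pm2^{-e(H)}$, where
\[
e(H)=w(H)+(n-|H|)\,u .
\]

\emph{The largest term gives the sign of $\chi(s_k)$.} Written in base $N$, the
integer $e(H)$ has the digit $1$ in place $(i-1)N+j$ for each edge $(i,j)$ of
$H$, the digit $n-|H|$ in place $kN$, and zeros elsewhere. These places are all
different, because $1\le j<N$. Hence $e(H)$ determines $H$. The moduli of the
terms are thus distinct powers of two, and the largest exceeds the sum of the
others.

\emph{The largest term is that of $H_k$.} The edges leaving $1,\ldots,k$ occupy
places below $kN$, so $w(H_k)<u$ and $e(H_k)<(n-k+1)u$. A family whose vertex
set is not $\{1,\ldots,k\}$ either has fewer than $k$ vertices, or has an edge
leaving some $i>k$, of weight at least $Nu$. In both cases $e(H)\ge(n-k+1)u$.
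Among the families with vertex set $\{1,\ldots,k\}$, the lightest is $H_k$.

\emph{The signs alternate.} The family $H_k$ uses one entry from each of the
rows $1,\ldots,k$. By~\eqref{eq:A}, the signs of these entries multiply to
$(-1)^{c(H_k)}$, which cancels the same factor in~\eqref{eq:char}. So
$\chi(s_k)$ has the sign of $s_k^{\,n-k}$, namely $(-1)^{n-k}$. Since this holds
for $k=0,\ldots,n$, the intermediate value theorem gives a root of $\chi$ in
each interval $(s_{k-1},s_k)$. These $n$ negative numbers are all the
eigenvalues of $A$.
\end{proof}

The other necessary condition of~\cite{Bel13}, a self-loop in every strongly
connected component, can also be seen in~\eqref{eq:char}. Each cycle lies in one
component, so $\chi$ is the product of the characteristic polynomials of the
principal submatrices indexed by the components. If $A$ is stable, so is each of
these submatrices, and Theorem~\ref{th:nec} with $k=1$ supplies the self-loops.

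\section{Stable spaces with many or few zeros}\label{sec:counts}

For completeness, we deduce the extremal bounds of~\cite{Bel13}. The insertion
argument in the second part is the one given there.

\begin{Corollary}
\begin{enumerate}
\item The least dimension of a stable space $\Sigma_G$ is $n$.
\item If $G$ has a self-loop and at most $n-2$ off-diagonal positions are
missing from $E$, then $\Sigma_G$ is stable.
\item The least codimension of a space $\Sigma_G$ that is not stable is $n$.
\end{enumerate}
\end{Corollary}

\begin{proof}
{\bf 1.} Theorem~\ref{th:nec} with $k=n$ requires $n$ edges, and the space of
diagonal matrices attains this bound.

{\bf 2.} Consider a cycle of length $k<n$. To each of its edges $(i,j)$ and each
vertex $v$ outside it, attach the pair of positions $(i,v),(v,j)$. These are
$k(n-k)\ge n-1$ disjoint pairs of off-diagonal positions, so one pair lies in
$E$, and the corresponding $v$ can be inserted in the cycle. Starting from the
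self-loop, we obtain cycles of lengths $1,\ldots,n$ with nested vertex sets, and
Theorem~\ref{th:suff} applies.

{\bf 3.} Suppose that fewer than $n$ positions are missing from $E$. If none is
diagonal, then $-I\in\Sigma_G$. Otherwise at most $n-2$ are off-diagonal and
some self-loop remains, so the second part applies. Finally, the matrices with
zero diagonal form a space of codimension $n$, which is not stable by
Theorem~\ref{th:nec} with $k=1$.
\end{proof}

\end{document}
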